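# A Short Proof of the Weak Convergence of the Extragradient Method for Pseudo-Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Vuong's theorem that, in a real Hilbert space, the extragradient iterates converge weakly to a solution of a solvable variational inequality whose mapping is pseudo-monotone, $L$-Lipschitz continuous and sequentially weakly continuous, provided that the stepsizes stay in a compact subinterval of $]0,1/L[$. Weak cluster points are shown to be solutions by testing pseudo-monotonicity at a single feasible point. In consequence, the assumptions on the mapping are needed only on the feasible set.

**Mathematics Subject Classification (2020).** 47J20, 49J40, 65K15.

**Key words:** Variational inequality, extragradient method, pseudo-monotone mapping, weak convergence.

## 1 Introduction

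Variational inequalities (VIs) provide a common form for optimality conditions, complementarity problems and equilibrium models [1]. A basic tool for solving them is the extragradient method of Korpelevich [2]. For solvable VIs with a Lipschitz continuous mapping, it converges under pseudo-monotonicity in finite dimensions [1, Theorem 12.2.11], and it converges weakly under monotonicity in Hilbert spaces [3, 4].

For pseudo-monotone mappings in Hilbert spaces, Ceng, Teboulle and Yao [5] obtained weak convergence by assuming in addition that the mapping $F$ sends weakly convergent sequences to strongly convergent ones. Vuong [6, Theorem 3.3], in response to a question of Khanh [4], showed that sequential weak continuity suffices.

The difficult step is to show that a weak cluster point $\hat u$ of the iterates $u^k$ is a solution. The method only gives $\liminf_k\langle F(u^k),v-u^k\rangle\ge0$ for feasible $v$, whereas pseudo-monotonicity can be applied only to an exact inequality. In [6], this is resolved by choosing tolerances $\epsilon_i\downarrow0$, extracting a further subsequence adapted to them, and replacing $v$ by the moving points

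$$v+\epsilon_i\frac{F(u^{k_i})}{\|F(u^{k_i})\|^2}. \tag{1.1}$$

One must then treat the case $F(\hat u)=0$ separately, bound the denominators from below, pass to the limit in both the test point and the iterate, and finally apply the Minty lemma. Since the points (1.1) may be infeasible, pseudo-monotonicity is assumed on the whole space. The later proofs known to us rest on the same construction; see [7, Theorem 2.1], [8, Lemma 8.1] and, for quasimonotone mappings, [9, proof of Theorem 4.1].

The purpose of this note is to show that this construction can be omitted. If $\hat u$ violates the VI at a point $v$, then one fixed point of the segment between $\hat u$ and $v$ already contradicts pseudo-monotonicity. The argument takes a few lines and needs no tolerances, second subsequence, normalization, case distinction or separate Minty lemma. It also never leaves the feasible set.

The ingredients are classical. Moving along a segment towards the candidate solution is Minty's idea [10], and the use of a convex combination to make an inequality strict is familiar from the theory of quasimonotone VIs [11, 12]. Our contribution is to let one such point serve both purposes along the extragradient sequence. The other two parts of the proof, Korpelevich's estimate [2] and Opial's argument [13], are standard and are included in full.

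Sec. 2 fixes the notation, and Sec. 3 contains the proof. In Sec. 4 we apply the argument to the example of [6]. Sec. 5 concludes the note.

## 2 Preliminaries

Throughout, $K$ is a nonempty, closed and convex subset of a real Hilbert space $H$, and $\rightharpoonup$ denotes weak convergence. We use three basic facts: bounded sequences in $H$ have weakly convergent subsequences, $K$ is weakly closed, and the metric projection $P_K$ satisfies

$$\langle u-P_K(u),\,v-P_K(u)\rangle\le0\quad\forall u\in H,\ v\in K. \tag{2.1}$$

For a mapping $F:K\to H$, the problem $\mathrm{VI}(K,F)$ asks for $u^*\in K$ with

$$\langle F(u^*),v-u^*\rangle\ge0\quad\forall v\in K.$$

We write $\mathrm{Sol}(K,F)$ for the set of its solutions.

**Definition 2.1** *We call $F$*

(a) *pseudo-monotone on $K$ if, for all $u,v\in K$, $\langle F(u),v-u\rangle\ge0$ implies $\langle F(v),v-u\rangle\ge0$;*

(b) *$L$-Lipschitz continuous on $K$, where $L>0$, if $\|F(u)-F(v)\|\le L\|u-v\|$ for all $u,v\in K$;*

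(c) *sequentially weakly continuous on $K$ if $F(u^n)\rightharpoonup F(u)$ whenever $u^n\in K$ and $u^n\rightharpoonup u$.*

## 3 Weak Convergence of the Extragradient Method

Let $F$ be $L$-Lipschitz continuous on $K$.

**Extragradient Algorithm**

**Data:** $u^0\in K$ and stepsizes $\lambda_k\in[a,b]$, with $0<a\le b<1/L$.

**Iteration:** For $k=0,1,\dots$, compute

$$\bar u^k=P_K\big(u^k-\lambda_kF(u^k)\big),\qquad u^{k+1}=P_K\big(u^k-\lambda_kF(\bar u^k)\big).$$

We omit the usual stopping test $\bar u^k=u^k$: if it is met, then $u^k$ is a solution and the sequence is constant from that index on.

We begin with Korpelevich's estimate.

**Proposition 3.1** *Let $F$ be pseudo-monotone and $L$-Lipschitz continuous on $K$, and let $u^*\in\mathrm{Sol}(K,F)$. Then, for all $k$,*

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-(1-b^2L^2)\|u^k-\bar u^k\|^2. \tag{3.1}$$

**Proof** Write $x=u^k$, $y=\bar u^k$, $z=u^{k+1}$ and $\lambda=\lambda_k$. Pseudo-monotonicity gives $\langle F(y),u^*-y\rangle\le0$. Together with (2.1), this yields

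$$\begin{aligned}
\langle x-y,z-y\rangle&\le\lambda\langle F(x),z-y\rangle,\\
\langle x-z,u^*-z\rangle&\le\lambda\langle F(y),u^*-z\rangle\le\lambda\langle F(y),y-z\rangle.
\end{aligned}$$

Add the two lines, multiply by 2, and expand the left side by $2\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2$:

$$\begin{aligned}
\|x-y\|^2+\|z-y\|^2+\|z-u^*\|^2-\|x-u^*\|^2&\le2\lambda\langle F(x)-F(y),z-y\rangle\\
&\le b^2L^2\|x-y\|^2+\|z-y\|^2.
\end{aligned}$$

This is (3.1). $\square$

The following theorem contains [6, Theorem 3.3], where pseudo-monotonicity is assumed on all of $H$.

**Theorem 3.2** *Let $F$ be pseudo-monotone, $L$-Lipschitz continuous and sequentially weakly continuous on $K$, and let $\mathrm{Sol}(K,F)\neq\emptyset$. Then the iterates $u^k$ of the Extragradient Algorithm converge weakly to a point of $\mathrm{Sol}(K,F)$.*

**Proof** *Step 1: the iterates are approximate solutions.* By (3.1), $\|u^k-u^*\|$ converges for each solution $u^*$, and $\|u^k-\bar u^k\|\to0$. In particular, $\{u^k\}$, $\{\bar u^k\}$ and $\{F(u^k)\}$ are bounded. For $v\in K$, inequality (2.1) at the point $u^k-\lambda_kF(u^k)$ rearranges to

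$$\lambda_k\langle F(u^k),v-u^k\rangle\ge\langle u^k-\bar u^k,\ v-\bar u^k-\lambda_kF(u^k)\rangle.$$

The right side tends to $0$ and $\lambda_k\ge a$, so

$$\liminf_{k\to\infty}\,\langle F(u^k),v-u^k\rangle\ge0\quad\forall v\in K. \tag{3.2}$$

*Step 2: weak cluster points are solutions.* Let $u^{k_i}\rightharpoonup\hat u$, so that $\hat u\in K$. Suppose that $\langle F(\hat u),\hat u-v\rangle>0$ for some $v\in K$. By continuity of $F$, we can fix $t\in\,]0,1[$ so small that $w=(1-t)\hat u+tv\in K$ satisfies $\langle F(w),\hat u-v\rangle>0$. We have

$$\langle F(u^{k_i}),w-u^{k_i}\rangle=\langle F(u^{k_i}),v-u^{k_i}\rangle+(1-t)\langle F(u^{k_i}),\hat u-v\rangle. \tag{3.3}$$

On the right, the first term has nonnegative lower limit by (3.2), and the second has a positive limit by weak continuity. For large $i$ the left side is therefore positive, and pseudo-monotonicity gives $\langle F(w),w-u^{k_i}\rangle\ge0$. Letting $i\to\infty$, we obtain

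$$0\le\langle F(w),w-\hat u\rangle=-t\langle F(w),\hat u-v\rangle<0,$$

a contradiction. Hence $\hat u\in\mathrm{Sol}(K,F)$.

*Step 3: there is only one weak cluster point.* Let $p$ and $q$ be weak limits of subsequences of $\{u^k\}$. Both are solutions, so

$$2\langle u^k,p-q\rangle=\|u^k-q\|^2-\|u^k-p\|^2+\|p\|^2-\|q\|^2$$

converges by Step 1. Computing the limit along the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. Being bounded, $\{u^k\}$ converges weakly to this solution. $\square$

**Remark 3.3** *Step 2 uses nothing about the algorithm except $u^k\in K$ and (3.2). It can therefore replace the construction (1.1) for other methods that produce such a sequence, for instance the projected sequence of the forward-backward-forward method in [7].*

**Remark 3.4** *Weak continuity is used only to control the last term of (3.3). Theorem 3.2 thus holds, with the same proof, if sequential weak continuity is replaced by the following weaker condition: whenever $u^n,v\in K$ and $u^n\rightharpoonup u$,*

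$$\langle F(u),u-v\rangle>0\ \Longrightarrow\ \liminf_{n\to\infty}\,\langle F(u^n),u-v\rangle>0. \tag{3.4}$$

*Proofs based on (1.1) allow a different relaxation, namely $\|F(u)\|\le\liminf_n\|F(u^n)\|$, when the other assumptions on $F$ hold on all of $H$; see [9]. We do not treat that variant here.*

## 4 An Illustrative Example

We revisit the example of [6, Section 4], which is taken from [14]. Let $H=\ell_2$, with unit vectors $e_1,e_2,\dots$, let $0<\beta/2<\alpha<\beta$, and set

$$K=\{u\in H:\|u\|\le\alpha\},\qquad F(u)=(\beta-\|u\|)\,u.$$

This mapping fails two hypotheses of [6, Theorem 3.3]. First, it is not pseudo-monotone on $H$: for $v=2\beta e_1$ we have $\langle F(0),v\rangle=0$ but $\langle F(v),v\rangle=-4\beta^3<0$. Second, contrary to a statement in [6, Section 4], it is not sequentially weakly continuous on $K$. Indeed, the points $u^n=\frac\alpha2(e_1+e_n)\in K$, $n\ge2$, converge weakly to $u=\frac\alpha2e_1$, while

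$$F(u^n)\rightharpoonup\Big(\beta-\frac{\alpha}{\sqrt2}\Big)u\ne\Big(\beta-\frac\alpha2\Big)u=F(u).$$

Remark 3.4 does apply. For $u,v\in K$, the identity

$$F(u)-F(v)=(\beta-\|u\|)(u-v)+(\|v\|-\|u\|)v$$

shows that $F$ is $(\alpha+\beta)$-Lipschitz continuous on $K$. Since $\beta-\|\cdot\|\ge\beta-\alpha>0$ on $K$,

$$\langle F(u),v-u\rangle\ge0\ \Rightarrow\ \langle u,v-u\rangle\ge0\ \Rightarrow\ \langle v,v-u\rangle\ge0\ \Rightarrow\ \langle F(v),v-u\rangle\ge0,$$

so $F$ is pseudo-monotone on $K$. The origin is a solution, and testing with $v=0$ shows that there is no other.

To check (3.4), let $u^n\rightharpoonup u$ in $K$ and $\langle F(u),u-v\rangle>0$. Then $\langle u^n,u-v\rangle\to\langle u,u-v\rangle>0$, whence

$$\liminf_{n\to\infty}\,\langle F(u^n),u-v\rangle\ge(\beta-\alpha)\langle u,u-v\rangle>0.$$

The iterates therefore converge weakly to $0$ for all stepsizes in a compact subinterval of $]0,1/(\alpha+\beta)[$. For constant stepsizes below $1/(\beta+2\alpha)$, a direct computation in [6], which does not use weak continuity, gives strong convergence.

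## 5 Conclusions

We have proved the weak convergence of the extragradient method for solvable VIs whose mapping is pseudo-monotone, $L$-Lipschitz continuous and sequentially weakly continuous on the feasible set, with stepsizes in a compact subinterval of $]0,1/L[$. The step specific to infinite-dimensional pseudo-monotone problems reduces to the identity (3.3) at one feasible point. The same proof works when weak continuity is replaced by the sign condition (3.4).
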